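# Illusory Correlation as the Price of Learning Well When Attributes Compensate for Each Other

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who avoids unpromising alternatives can acquire dependent beliefs about independent attributes. This paper shows that a learner who performs well must do so. We consider normal or binary observations, smooth populations, and beliefs that differ from the sample averages by $O(1/n)$ after $n$ observations, as standard Bayesian beliefs do. Unless evaluations are purely conjunctive, every sampling policy with regret $R\le c\sqrt t$ over $t$ periods produces dependence of order at least $1/R$. For asymptotically efficient policies, including the optimal one, and beliefs that average the observations with an initial impression, we obtain the exact $1/\ln t$ term of the illusory correlation. It does not depend on the policy. With two attributes and plain averages, it is positive for every monotone evaluation rule that is not purely conjunctive. The same holds for a fully rational learner who faces a normal or symmetric beta population and reports her beliefs on S-shaped scales.

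**Keywords:** Learning; Sampling; Regret; Rationality; Illusory Correlation.

## Introduction

Illusory correlation has usually been attributed to the way people process information, for instance to their expectations (Chapman & Chapman, 1967) or to the salience of rare events (Hamilton & Gifford, 1976). Denrell and Le Mens (2008, 2011) located a different source in the way people acquire information. In their model, a learner revises her beliefs with a constant weight and returns more often to an alternative she likes. Her beliefs about independent attributes become correlated, with a sign that depends on her choice rule. They suggested that most reinforcement learning algorithms would behave similarly, and they linked the size of the effect to the amount of exploration.

This leaves a basic question open. A constant-weight learner forgets, and her choice rule is postulated. Her illusory correlation might be a symptom of these limitations. Would it survive in a learner who remembers everything and explores as well as possible? Could she design her sampling so as to avoid it?

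Consider a manager who learns about the speed and the accuracy of contractors. The two traits are independent, and strength in one can make up for some weakness in the other. She may use any hiring policy, including a randomized policy built for the sole purpose of keeping her assessments independent. We show that no policy achieves this while keeping her losses small.

The reason is that she must come to know the good contractors very well. If her beliefs were independent, their distribution over the good contractors would then determine their distribution over some of the bad ones. We show that she can match this distribution only by sampling those bad contractors many times.

We first prove this trade-off for all policies and all horizons, provided that evaluations are not purely conjunctive and beliefs stay close to the sample averages. We then compute the illusory correlation of efficient learners and determine its sign, for two attributes and for the main evaluation rules with more.

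Several earlier results are related. Le Mens and Denrell (2011) and Denrell (2024) showed that adaptive sampling skews even Bayesian beliefs about a single quantity. Denrell and Le Mens (2017) studied how it synchronizes the beliefs of different people. Costello and Watts (2019) gave a rational account of illusory correlation with given, unequal sample sizes. In the bandit literature, Nie, Tian, Taylor and Zou (2018) established the sign of the bias of a sample mean for a class of algorithms, and Wang, Chen and Lu (2026) obtained its leading term for algorithms such as UCB. Chen and Lu (2026) proved a trade-off between regret and the variability of sample sizes. To our knowledge, no earlier result bounds the dependence between beliefs from below over all sampling policies, or gives the illusory correlation of the optimal one.

We borrow three techniques: the change of measure of Lai and Robbins (1985), posterior integration by parts (Woodroofe, 1989; Coad & Woodroofe, 1998), and the barrier function behind Hopf's maximum principle (see Gilbarg & Trudinger, 2001).

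## Model

An alternative with $N\ge2$ attributes is drawn from a population, and a decision maker learns about it during $t$ periods. The model has five parts.

1. **Observations.** Attribute $i$ has value $\mu_i\in M_i$. It is either *normal*, with $M_i=\mathbb R$ and observations of mean $\mu_i$ and variance 1, or *binary*, with $M_i=(0,1)$ and observations in $\{0,1\}$ of mean $\mu_i$. Given $\mu\in M=\prod_i M_i$, all observations are independent. The natural parameter $\theta_i$ is defined by $\mu_i=\psi_i'(\theta_i)$, where $\psi_i(\theta)$ is $\theta^2/2$ or $\ln(1+e^\theta)$, respectively. The variance of an observation is $V_i=\psi_i''(\theta_i)\le1$.

2. **Population.** The $\theta_i$ are independent, with positive $C^1$ densities $g_i$. Both $\theta_i$ and $\ell_i=g_i'(\theta_i)/g_i(\theta_i)$ have finite moments of all orders. Normal and beta distributions of $\mu_i$ qualify.

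3. **Evaluation.** Sampling is worth $u(\mu)$ per period and abstaining is worth 0. The function $u$ is continuous, integrable and nondecreasing. It takes both signs, and it increases strictly when all its arguments do. Alternatives in $G=\{u>0\}$ are *good* and those in $B=\{u<0\}$ are *bad*. Ties have probability zero. Let $G_i$ be the projection of $G$ on axis $i$. Evaluations are *purely conjunctive* if $G=\prod_iG_i$, that is, if being good just means passing separate cutoffs on some or all of the attributes.

4. **Sampling.** The decision maker samples in the first period and is free afterwards. Each sample gives one observation of every attribute. Her policy may depend on past observations, on $t$, and on any random information independent of the alternative and its observations. Let $\tau\in\{1,\dots,t\}$ be her total number of samples. We write $\bar x_n$ for the average of the first $n$ observations, and $\bar x=\bar x_\tau$.

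5. **Beliefs.** Her final belief $\hat x\in\mathbb R^N$ is a function of what she has seen. Beliefs are *regular* if $|\hat x-\bar x|\le\Lambda(1+|\hat x|)/\tau$ for a constant $\Lambda$. The main examples are the *averaging beliefs*
$$\hat x_i=\frac{\lambda_im_i+\tau\bar x_i}{\lambda_i+\tau},\qquad \lambda_i\ge0,\quad m_i\in M_i.\tag{1}$$
These are plain averages when $\lambda_i=0$, and posterior means under a normal or beta prior otherwise.

The *regret* is $R=R^-+R^+$, where
$$R^-=E[\tau\,u_-(\mu)],\qquad R^+=E[(t-\tau)\,u_+(\mu)].$$
Here $u_+$ and $u_-$ are the positive and negative parts of $u$. The first term is the loss from sampling bad alternatives. The second is the loss from missing good ones.

To measure dependence, let $\tilde x$ have independent coordinates with the same marginal distributions as $\hat x$. Let $\|f\|$ be the largest supremum norm among $f$ and its partial derivatives up to order three, and put
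$$D=\sup_{\|f\|\le1}|Ef(\hat x)-Ef(\tilde x)|.$$
Thus $D=0$ exactly when the beliefs are independent. A lower bound on $D$ also gives one on the total variation distance between $\hat x$ and $\tilde x$.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $t$ or on the policy. We write $E_a$ and $P_a$ for expectation and probability given $\mu=a$.

## The Distribution of Beliefs

Let $\mathcal F_n$ be generated by the outside information and the first $n$ samples. The event $\{\tau\le n\}$ belongs to $\mathcal F_n$, so $\tau$ is a stopping time. Conversely, every stopping time in $\{1,\dots,t\}$ defines a policy. We write $E'$ and $P'$ for conditioning on $\mathcal F_\tau$.

Whatever the policy, the posterior density of $\mu$ at $a$ is proportional to
$$\rho(a)\exp[-\tau K(\bar x,a)].\tag{2}$$
Here $\rho$ is the population density of $\mu$, and $K(x,a)=\sum_iK_i(x_i,a_i)$ is the Kullback–Leibler divergence. For normal and binary attributes, respectively,
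$$K_i(x,a)=\frac{(x-a)^2}{2},\qquad K_i(x,a)=x\ln\frac xa+(1-x)\ln\frac{1-x}{1-a}.$$
We have $K(x,a)\ge|x-a|^2/2$ everywhere, and $K(x,a)\le C|x-a|^2$ on compact subsets of $M$.

Integrating the posterior by parts in $\theta_i$ gives
$$E'\big[(\tau(\mu_i-\bar x_i)-\ell_i)\,\Phi(\mu)\big]=E'\big[V_i\,\partial_i\Phi(\mu)\big]\tag{3}$$
whenever $\Phi$ and $\partial_i\Phi$ grow at most polynomially. The function $\Phi$ may depend on the data.

For averaging beliefs, define
$$\zeta_i=-\ell_i-\lambda_i(\mu_i-m_i),\qquad \mathcal Af=\sum_i\Big(\zeta_i\,\partial_if(\mu)-\tfrac12V_i\,\partial_i^2f(\mu)\Big).$$
The term $\zeta_i$ vanishes when the learner's prior is the true population distribution. Claim 2 in the Appendix shows that, uniformly over policies,
$$Ef(\hat x)-Ef(\mu)=E\Big[\frac{\mathcal Af}{\tau}\Big]+O\Big(\sqrt{E\tau^{-3}}\Big).\tag{4}$$

## Can Illusory Correlation Be Avoided?

### A Trade-Off That Holds for Every Policy

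**Proposition 1** *Suppose that evaluations are not purely conjunctive and that beliefs are regular. There is a constant $c>0$, depending only on the population, $u$ and $\Lambda$, such that for every horizon and every policy*
$$R^-\Big(D+\frac{1+R^+}{t}\Big)\ge c.\tag{5}$$
*In particular, $D\ge c/(2R)$ whenever $R(1+R)\le ct/2$. Independent beliefs require regret of order at least $\sqrt t$.*

**Proof.** Put $\eta=(1+R^+)/t$, $\varepsilon=D+\eta$ and $e=\mu-\hat x$. We use the posterior estimates in Claim 1 of the Appendix.

*Geometry.* The set $G$ is a nonempty, open, proper subset of the connected open box $H=\prod_iG_i$. It therefore has a boundary point $z\in H$, and $u(z)=0$. For small $\delta>0$, the point $a=z+\delta\mathbf 1$ is good, the point $b=z-\delta\mathbf 1$ is bad, and the closed ball $S$ with center $a$ and radius $r=3\delta\sqrt N$ lies in $H$. In the interior of $S$, choose a closed ball $S_0\subset G$ with center $a$ and radius $r_0$, and a closed ball $T\subset B$ with center $b$.

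For each $i$, choose $y^i\in G$ whose $i$th coordinate is below that of every point of $S$. For each $l$, choose a nondegenerate compact interval $U_l\subset M_l$ above the $l$th coordinates of all the $y^i$ and of all points of $S$. Let $J_i=[y^i_i,\max U_i]$ and $J=\prod_iJ_i$. Then $S\subset J$, and monotonicity gives
$$J_i\times\prod_{l\ne i}U_l\subset G\quad\text{for every }i.\tag{6}$$

*Step 1: Good alternatives are well known.* Let $Q\subset G$ be compact, and let $Q^+\subset G$ be its closed $\delta'$-neighborhood for a small $\delta'>0$. We have $1/\tau\le1/t+(t-\tau)/t$, and $u\ge c$ on $Q^+$. This gives the first bound below, and the second follows by Claim 1 iii):
$$E[1/\tau;\ \mu\in Q^+]\le C\eta,\qquad E[1/\tau;\ \hat x\in Q]\le C\eta.\tag{7}$$
For any fixed $n_0$, Claim 1 ii) and (7) give
$$P(\hat x\in S,\ \tau<n_0)\le C\,P(\mu\in S_0,\ \tau<n_0)\le C\eta.\tag{8}$$

When $\hat x$ lies in a fixed compact subset of $M$, we also have
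$$|E'f(\mu)-f(\hat x)|\le C\|f\|/\tau.\tag{9}$$
For large $\tau$ this follows from Taylor's formula and Claim 1 i). For bounded $\tau$ it is trivial.

Next, $P(\mu\in Q,\ \hat x\notin Q^+)\le C\eta$. Since $\eta\ge1/t$, we may assume that $t$ is large. The event $\{\mu\in Q,\ \tau<t/2\}$ has probability at most $CR^+/t$. By Kolmogorov's inequality, the probability that $|\bar x_n-\mu|>\delta'/2$ for some $n\in[t/2,t]$ is at most $C/t$. If $\mu\in Q$ and neither event occurs, regularity gives $|\hat x-\bar x|\le2\Lambda(1+|\bar x|)/\tau\le\delta'/2$, so $\hat x\in Q^+$.

Combining this estimate with (9), and with (7) applied to $Q^+$, we obtain
$$|Ef(\hat x)-Ef(\mu)|\le C\|f\|\eta\quad\text{for }f\text{ supported in }Q.\tag{10}$$

*Step 2: Near independence extends this estimate to $J$.* Choose smooth functions $\chi_l\ge0$, supported in $U_l$, with $E\chi_l(\mu_l)=1$. Let $\kappa_l=E\chi_l(\hat x_l)$, so that $0\le\kappa_l\le C$. For $\varphi$ supported in $J_i$, apply (6), (10) and the definition of $D$ to $\varphi(x_i)\prod_{l\ne i}\chi_l(x_l)$. This gives
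$$E\varphi(\hat x_i)\prod_{l\ne i}\kappa_l=E\varphi(\mu_i)+O(\|\varphi\|\varepsilon).$$
Taking $\varphi=\chi_i$ shows that $\prod_l\kappa_l=1+O(\varepsilon)$. Multiplying the display by $\kappa_i$ then yields
$$E\varphi(\hat x_i)=\kappa_iE\varphi(\mu_i)+O(\|\varphi\|\varepsilon).$$
For $f$ supported in $J$, apply this to one coordinate of $\tilde x$ at a time. The result is $Ef(\tilde x)=(\prod_l\kappa_l)Ef(\mu)+O(\|f\|\varepsilon)$. Hence
$$|Ef(\hat x)-Ef(\mu)|\le C\|f\|\varepsilon\quad\text{for }f\text{ supported in }J.\tag{11}$$

*Step 3: Some bad alternatives must also be well known.* Let $q(x)=r^2-|x-a|^2$ and $f=q_+^k$, where the integer $k\ge4$ is chosen below. Suppose that $\hat x\in S\setminus S_0$ and $\tau\ge n_0$, with $n_0$ large. Put
$$s=q(\hat x)\in[0,r^2],\qquad d=q(\mu)-q(\hat x)=2(a-\hat x)\cdot e-|e|^2.$$
Claim 1 i) gives $E'd\ge-C_1/\tau$. Let $v$ be the unit vector in the direction $a-\hat x$. On the event $|\sqrt\tau e-2v|\le1$, which has posterior probability at least $c$, we have
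$$d\ge2r_0/\sqrt\tau-9/\tau\ge r_0/\sqrt\tau.$$
Thus $E'd_+^2\ge c_1/\tau$. Neither $c_1$ nor $C_1$ depends on $k$.

By the binomial theorem for $d\ge0$, and by convexity for $d<0$,
$$(s+d)_+^k\ge s^k+ks^{k-1}d+\tfrac12k(k-1)s^{k-2}d_+^2.$$
Fix $k$ so that $(k-1)c_1/2-C_1r^2\ge1$. Then
$$E'f(\mu)-f(\hat x)\ge s^{k-2}/\tau.$$
The right side is nonnegative, and it is at least $c/\tau$ when $\hat x\in T$.

If $\hat x\notin S$, then $f(\hat x)=0$, so $E'f(\mu)-f(\hat x)\ge0$ again. The remaining events, $\{\hat x\in S_0\}$ and $\{\hat x\in S,\ \tau<n_0\}$, contribute at least $-C\eta$ by (7), (8) and (9). Taking expectations, and using (8) once more for the small values of $\tau$ on $T$, we get
$$Ef(\mu)-Ef(\hat x)\ge c\,E[1/\tau;\ \hat x\in T]-C\eta.$$
By (11), it follows that $E[1/\tau;\ \hat x\in T]\le C\varepsilon$.

*Step 4: This knowledge is costly.* Claim 1 iii) gives $E'u_-(\mu)\ge c$ when $\hat x\in T$. Hence $E[\tau;\ \hat x\in T]\le CR^-$. By the Cauchy–Schwarz inequality,
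$$P(\hat x\in T)^2\le C\varepsilon R^-.$$
Applying (11) to a smooth bump function supported in $T$ gives $P(\hat x\in T)\ge c_2-C_2\varepsilon$. If $C_2\varepsilon\le c_2/2$, then (5) follows. Otherwise $\varepsilon$ is bounded below, and (5) follows from $R^-\ge Eu_->0$. ■

When $N=2$, the dependence is visible in an ordinary contingency table. For compactly supported $f$, Hoeffding's identity reads
$$Ef(\hat x)-Ef(\tilde x)=\iint\partial_1\partial_2f(x,y)\,\mathrm{Cov}\big(1_{\{\hat x_1>x\}},1_{\{\hat x_2>y\}}\big)\,dx\,dy.$$
The proof used $D$ only for functions supported in $J$. So (5) also holds, with another constant, when $D$ is the supremum over cutoffs of the absolute covariance between two "high or low" judgments.

### How Sharp Is the Trade-Off?

**Proposition 2** *i) Suppose that $u$ is Lipschitz, that $u(\mu)$ has a bounded density, and that beliefs follow (1). For every integer $r$ with $(\ln t)^2\le r\le t$, some policy has $R\le Cr$ and $D\le C/r$.*

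*ii) Suppose that the attributes are normal, the population is standard normal, $u=\min_i\mu_i$, and beliefs follow (1) with $\lambda_i=1/2$ and $m_i=0$. Then there are policies for which the left side of (5) tends to zero.*

**Proof.** i) Let $L$ be the Lipschitz constant of $u$ for the maximum norm, and extend $u$ to the closure of $M$. Put $\epsilon_n=2\sqrt{(\ln t)/n}$. Stop at the first $n\ge r$ with $u(\bar x_n)<-L\epsilon_n$, or at $t$.

Given $\mu$, with probability at least $1-2N/t$, every coordinate of $\bar x_n-\mu$ is at most $\epsilon_n$ in absolute value for all $n\le t$. In that case good alternatives are kept, and bad ones have $\tau\le r+1+\min(t,16L^2\ln t/u_-^2)$. Therefore
$$R\le Cr+E\big[\min(tu_-,\,16L^2\ln t/u_-);\ B\big]\le Cr+C(\ln t)^2,$$
where we split the expectation at $u_-=t^{-1/2}$ and at $u_-=1$. Since $\tau\ge r$, (4) gives $|Ef(\hat x)-Ef(\mu)|\le C\|f\|/r$. Applied to one coordinate at a time, it gives the same bound for $\tilde x$.

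ii) Let $h(x)=\sum_i(x_i)_-$ and $r=t^{2/5}$. Stop at the first $n$ with $nh(\bar x_n)\ge r$, or at $t$. By the strong law, $r/\tau\to h(\mu)$ almost surely. The ratio is bounded by $1+\sup_nh(\bar x_n)$, which has all moments by Doob's inequality for reverse martingales. The convergence therefore holds in every $L^p$.

Here $\zeta_i=\mu_i/2$. Equation (4) and Gaussian integration by parts give, uniformly over $\|f\|\le1$,
$$r\,[Ef(\hat x)-Ef(\mu)]\to E[h\,\mathcal Af]=-\tfrac12\sum_iE[\partial_if(\mu);\ \mu_i<0].$$
Apply the same formula to one coordinate of $\tilde x$ at a time. Since $\partial_if$ is Lipschitz and $E|\hat x-\mu|\to0$ by Claim 2, the quantity $r[Ef(\tilde x)-Ef(\mu)]$ has the same uniform limit. Hence $rD\to0$.

For a bad alternative, Wald's identity for its lowest attribute gives $u_-E_\mu\tau\le r+u_-+\sqrt{2\ln t}$, the last two terms bounding the final observation. Thus $R^-\le Cr$. A good alternative is abandoned only if the running sum of some attribute reaches $-r/N$. This has probability at most $Ne^{-2ur/N}$, so $R^+\le Ct/r^2$. The left side of (5) is therefore $o(1)+O(r/t+1/r)$. ■

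When the assumptions of Propositions 1 and 2 i) both hold, the least dependence attainable with regret at most $r$ has exact order $1/r$, for $C(\ln t)^2\le r\le c\sqrt t$. Part ii) shows that the exception for purely conjunctive evaluations cannot be removed.

## How Large Is the Illusory Correlation of an Efficient Learner?

### Efficient Policies

The rate at which observations reveal that an alternative is not good is
$$I(\mu)=\inf_{a\in G}K(\mu,a).$$
This function is zero on $G$, positive outside the closure of $G$, and at most $C(1+|\theta|^2)$. It is continuous, because the infimum can locally be restricted to a compact subset of $M$.

We call a family of policies, one for each horizon, *efficient* if it has the following two properties.

- **(E1)** For every nonempty open $U\subset G$ and every $\gamma>0$, $\inf_{a\in U}E_a[t-\tau]=O(t^\gamma)$.
- **(E2)** For almost every $\mu\in B$, $\limsup_t E_\mu\tau/\ln t\le1/I(\mu)$.

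This is a weak form of the usual notion of asymptotic efficiency (Lai & Robbins, 1985; Burnetas & Katehakis, 1996). It covers a learner who maximizes her expected utility exactly, which she can do by backward induction. Results of this kind go back to Schwarz (1962) and, for one parameter, Burnetas and Katehakis (2003). We give a proof for our setting.

**Proposition 3** *Policies that minimize $R$ are efficient.*

**Proof.** Let $\tau$ be optimal, so that it maximizes $E[\tau u(\mu)]$.

For (E1), shrink $U$ so that its closure is a compact subset of $G$, at distance $d>0$ from $B$. Choose $n_1=O(\ln t)$ with $P_a(|\bar x_{n_1}-a|\ge d/2)\le1/t$ for all $a$. For large $t$, let $\sigma=t$ if $\bar x_{n_1}$ is within $d/2$ of $U$, and $\sigma=n_1$ otherwise. The stopping time $\max(\tau,\sigma)$ does no better than $\tau$, so
$$E[(\sigma-\tau)_+u_+]\le E[\sigma u_-]\le(n_1+1)Eu_-.$$
The left side is at least $E[(t-\tau)u;\ \mu\in U]-Eu_+$. Hence $\inf_{a\in U}E_a[t-\tau]=O(\ln t)$.

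For (E2), let $\sigma$ now be the first $n\ge1$ with $E[u_-|\mathcal F_n]>tE[u_+|\mathcal F_n]$. On $\{\tau>\sigma\}$,
$$E[(\tau-\sigma)u\,|\,\mathcal F_\sigma]\le tE[u_+|\mathcal F_\sigma]-E[u_-|\mathcal F_\sigma]<0.$$
Optimality therefore forces $\tau\le\sigma$ almost surely.

Fix $\mu\in B$ and $0<\epsilon<I(\mu)/2$. Choose a ball $W\subset B$ around $\mu$ such that $I(x)\ge I(\mu)-\epsilon$ and $K(x,x')\le\epsilon$ for all $x,x'\in W$. If $\bar x_n\in W$, then (2) gives
$$\frac{E[u_-|\mathcal F_n]}{E[u_+|\mathcal F_n]}\ge c\,e^{n(I(\mu)-2\epsilon)}.$$
Since $\sum_nP_\mu(\bar x_n\notin W)<\infty$, we obtain $E_\mu\sigma\le\ln t/(I(\mu)-2\epsilon)+O(1)$. Now let $\epsilon\to0$. ■

### A Limit Common to All Efficient Policies

Beliefs are usually elicited as ratings. A *scale* is a $C^3$ function $F_i$ with $F_i'>0$ whose first three derivatives are bounded. The identity is a scale. Put
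$$\bar F_i=F_i(\mu_i)-EF_i(\mu_i),\qquad w_i=\zeta_iF_i'(\mu_i)-\tfrac12V_iF_i''(\mu_i).$$

**Proposition 4** *Suppose that beliefs follow (1) and that the policies are efficient. For $i\ne j$ and any scales,*
$$\lim_{t\to\infty}\ \ln t\cdot\mathrm{Cov}\big(F_i(\hat x_i),F_j(\hat x_j)\big)=\Gamma_{ij}:=E\big[I(\mu)(\bar F_iw_j+\bar F_jw_i)\big].\tag{12}$$

**Proof.** By Claim 3 in the Appendix, $(\ln t)/\tau\to I(\mu)$ in every $L^p$. The remainder in (4) is therefore $O((\ln t)^{-3/2})$, and
$$\ln t\,[Ef(\hat x)-Ef(\mu)]\to E[I\,\mathcal Af].$$
Subtract constants so that $EF_i(\mu_i)=EF_j(\mu_j)=0$. For $f=F_iF_j$, we have $Ef(\mu)=0$ and $\mathcal Af=\bar F_iw_j+\bar F_jw_i$. Taking $f=F_i$ and $f=F_j$ shows that the product of the two mean ratings is $O((\ln t)^{-2})$. ■

To illustrate, let the attributes be normal, with $\mu_i\sim\mathcal N(m_i,s^2)$, $\lambda_i=\lambda$, and $u=\beta\cdot\mu-c_0$, where $|\beta|=1$. Then $I=u_-^2/2$ and $\zeta_i=(s^{-2}-\lambda)(\mu_i-m_i)$. The variance of each belief tends to $s^2$. Two Gaussian integrations by parts turn (12) into
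$$\mathrm{Corr}(\hat x_i,\hat x_j)=\frac{2(1-\lambda s^2)\,\beta_i\beta_j\,P(B)+o(1)}{\ln t}.\tag{13}$$
With plain averages and two equally weighted attributes, the illusory correlation is asymptotically the proportion of bad alternatives divided by $\ln t$. To halve it, the learner must square her horizon.

## What Is the Sign of the Illusory Correlation When $N=2$?

We consider two learners.

- The *naive learner* uses plain averages and reports them on the identity scale.
- The *rational learner* holds the true posterior means. Each $\mu_i$ has a normal distribution, or a symmetric beta distribution if the attribute is binary, with mean $m_i$. Her beliefs thus follow (1) with $\zeta_i=0$. She reports them on *S-shaped* scales, meaning that $F_i''$ is odd about $m_i$ and positive below $m_i$. An example is $\tanh(x-m_i)$.

The raw beliefs of the rational learner are uncorrelated under every policy, since (2) gives $E[E'\mu_i\,E'\mu_j]=E[\mu_i\mu_j]$. Her ratings behave differently.

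**Proposition 5** *Let $N=2$, and suppose that evaluations are not purely conjunctive. Then $\Gamma_{12}>0$ for both the naive and the rational learner.*

**Proof.** We first show that $I$ is supermodular:
$$I(x,y)+I(x',y')\ge I(x,y')+I(x',y)\quad\text{for }x<x',\ y<y'.\tag{14}$$
Take any $a,b\in G$. It suffices to find good points whose divergences from $(x,y')$ and $(x',y)$ sum to at most $K((x,y),a)+K((x',y'),b)$.

The difference $K_1(x,a_1)-K_1(x',a_1)$ increases with $a_1$. So if $a_1\ge b_1$, we can use $b$ for $(x,y')$ and $a$ for $(x',y)$. The case $a_2\ge b_2$ is symmetric. In the remaining case, $a_1<b_1$ and $a_2<b_2$. The points $(a_1,b_2)$ and $(b_1,a_2)$ then lie above $a$, so they are good, and they give exactly the same sum. This proves (14).

In the proof of Proposition 1 we found a bad point $b\in J$. By (6), raising either of its coordinates into the corresponding $U_l$ makes it good. This gives a rectangle whose lowest corner is bad and whose other three corners are good. On that rectangle (14) is strict.

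Call a function $p(\mu_i)$ *upward* if $Ep=0$ and $E[p;\ \mu_i>s]>0$ for all $s\in M_i$. The functions $\bar F_i$ are upward, because they are centered and strictly increasing. For the naive learner, $w_i=-\ell_i$ is upward, because its upper tail integral is a value of $g_i$. For the rational learner, $w_i=-V_iF_i''/2$ has mean zero by symmetry and changes sign once, from negative to positive. It is therefore upward too. By Claim 4 in the Appendix, both terms of (12) are positive. ■

By Proposition 3, this conclusion applies to a learner who has the correct prior, perfect memory and the optimal policy.

### Why Is the Sign Positive?

An efficient learner takes about $(\ln t)/I(\mu)$ samples of a bad alternative. She thus knows least about the alternatives that are most clearly bad. Inequality (14) says that two weaknesses together make an alternative at least as easy to dismiss as their separate effects would suggest. A single weakness might be offset by the other attribute, and it takes time to rule this out.

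Both learners also give ratings that are more extreme, for a poorly known alternative, than the expected rating of its true values. The naive learner does so because she does not regress toward the population mean. The rational learner does so because her scale is curved. The exaggeration falls disproportionately on alternatives that are weak on both attributes, and the covariance is positive.

## Discussion

Proposition 1 turns the sampling account of illusory correlation into a constraint on learning. When attributes can compensate for each other, a learner with regular beliefs cannot have both independent beliefs and regret much smaller than $\sqrt t$. No assumption about her choice rule is needed. Proposition 4 adds that all efficient policies give the same leading term, so their predictions can be derived from the evaluation rule, the population, the initial impressions and the response scales.

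The results also distinguish efficient learners from those of Denrell and Le Mens (2008). In that model, strong but finite complementarity between two attributes produces a negative correlation. For the learners of Proposition 5, the correlation remains positive. There is no contradiction, since constant-weight beliefs are not regular and the earlier model holds the true attribute values fixed. Negative values can still arise here. In (13), they do so when the learner gives too much weight to her initial impression, that is, when $\lambda s^2>1$.

Three limits should be noted. First, Proposition 1 concerns joint dependence, which need not appear as a pairwise Pearson correlation, and it may be silent once regret reaches order $\sqrt t$. Second, regularity matters. A learner who reports a random draw from the true posterior reproduces the population distribution exactly, but she departs from her averages by order $\tau^{-1/2}$. Third, we study the dependence among a learner's assessments. A rational learner can know that two traits are independent and still produce correlated ratings of them.

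## The Sign of the Illusory Correlation When $N>2$

Propositions 1 to 4 hold for any number of attributes. The positive sign extends to concave additive and to disjunctive evaluations. For binary attributes, the former include all power means with exponent $p\le1$. With three attributes, however, a negative sign becomes possible.

**Proposition 6** *The following statements hold for both the naive and the rational learner.*

*i) If $G=\{\mu:\sum_lv_l(\mu_l)>c_0\}$, with each $v_l$ concave and strictly increasing, then $\Gamma_{ij}>0$ for all $i\ne j$.*

*ii) If $G=\{\mu:\mu_l>c_l\text{ for some }l\}$, with $c_l\in M_l$, then $\Gamma_{ij}>0$ for all $i\ne j$.*

*iii) If there are three normal attributes and $u=\max\{\min(\mu_1,\mu_2),\mu_3\}$, then $\Gamma_{12}<0$.*

**Proof.** We may take $(i,j)=(1,2)$. For i) and ii), Claim 4 reduces the task to proving (14) with the other coordinates fixed, and finding one strict instance.

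i) The cases $a_1\ge b_1$ and $a_2\ge b_2$ are handled as before. Otherwise, let $d_l=v_l(b_l)-v_l(a_l)>0$ for $l=1,2$, and put $\omega=d_2/(d_1+d_2)$. Write $a_*$ and $b_*$ for the remaining coordinates, and use the points
$$\big(a_1,\ b_2,\ (1-\omega)a_*+\omega b_*\big),\qquad\big(b_1,\ a_2,\ \omega a_*+(1-\omega)b_*\big).$$
By the choice of $\omega$ and by concavity, the value of $\sum_lv_l$ at each point is at least the corresponding weighted average of its values at $a$ and $b$. Both points are therefore good. The first two coordinates contribute the same total divergence as before. The others contribute no more, since $K_l$ is convex in its second argument.

For strictness, take $z$ with $\sum_lv_l(z_l)=c_0$. Let coordinates 1 and 2 range over $\{z_l-\delta,\ z_l+\delta'\}$, with $\delta$ much smaller than $\delta'$. Then $I$ is positive at the lowest corner and zero at the other three.

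ii) Here $I=\min_lh_l(\mu_l)$, where $h_l(x)=\inf_{a>c_l}K_l(x,a)$ is nonincreasing. Such a minimum is supermodular. For strictness, start below all the cutoffs and raise each of the first two coordinates above its cutoff.

iii) Here $2I=\min\{(\mu_1)_-^2+(\mu_2)_-^2,\ (\mu_3)_-^2\}$. For fixed $\mu_3$, this is a concave function of a sum of two nonincreasing functions, so (14) is reversed. The reversal is strict for $\mu_3=-1$ and $\mu_1,\mu_2\in\{-1,0\}$. Apply Claim 4 to $-I$. ■

## Appendix: On Posteriors, Sample Sizes and Supermodularity

### Posterior Estimates

Throughout, $e=\mu-\hat x$.

**Claim 1** *Let beliefs be regular and let $Q\subset M$ be compact and nonempty. The following bounds hold uniformly over policies and horizons.*

*i) There is an $n_0$ such that, on $\{\hat x\in Q,\ \tau\ge n_0\}$, we have $|E'e|\le C/\tau$, $E'|e|^2\le C/\tau$, and $P'(|\sqrt\tau e-2v|\le1)\ge c$ for every unit vector $v$.*

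*ii) For any $n_0$ and any nonempty open $U\subset M$, $P'(\mu\in U)\ge c$ on $\{\hat x\in Q,\ \tau<n_0\}$.*

*iii) For any neighborhood $Q^+$ of $Q$, $P'(\mu\in Q^+)\ge c$ on $\{\hat x\in Q\}$.*

**Proof.** i) We have $|\hat x-\bar x|\le C/\tau$. For a small $\delta$ and large $\tau$, the ball of radius $\delta$ around $\bar x$ lies in a fixed compact subset of $M$. On this ball, $\rho$ is bounded above and below, and $K(\bar x,a)$ is comparable to $|\bar x-a|^2$. Outside it, the exponential in (2) is at most $e^{-\tau\delta^2/2}$.

Splitting integrals in this way shows that the integral of (2) is of exact order $\tau^{-N/2}$, that $E'|\mu-\bar x|^2\le C/\tau$, and that $E'|\ell_i|\le C$. It also shows that the posterior density is at least $c\tau^{N/2}$ within distance $3/\sqrt\tau$ of $\hat x$. This gives the second and third bounds. The first follows from (3) with $\Phi=1$.

ii) Here $\bar x$ and $\tau$ are bounded. The integral of (2) is at most 1, and (2) is bounded below on a fixed closed ball in $U$.

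iii) Use i) for large $\tau$ and ii) otherwise. ■

**Claim 2** *Let beliefs follow (1). Every moment of $\sqrt\tau|e|$ is bounded uniformly over policies and horizons. If the partial derivatives of $f$ of orders one to three are bounded by $A(1+|x|)$, then (4) holds with a remainder of at most $CA\sqrt{E\tau^{-3}}$.*

**Proof.** With $n_i=\tau+\lambda_i\ge1$, equation (3) becomes
$$n_iE'[e_i\Phi]=E'[V_i\partial_i\Phi-\zeta_i\Phi].\tag{15}$$
Take $\Phi=e_i^{2k-1}$. Let $y$ and $z$ be the posterior $L^{2k}$ norms of $\sqrt{n_i}\,e_i$ and $\zeta_i$. They are finite because the likelihood is bounded. Hölder's inequality gives $y^2\le2k-1+zy$, so $y\le z+\sqrt{2k-1}$. Since $Ez^{2k}=E\zeta_i^{2k}<\infty$, the first statement follows.

By Taylor's formula at $\mu$,
$$f(\hat x)-f(\mu)=-\sum_ie_i\partial_if+\tfrac12\sum_{i,j}e_ie_j\partial_i\partial_jf+O\big(A(1+|\mu|+|e|)|e|^3\big).$$
Apply (15) with $\Phi=\partial_if$ and with $\Phi=e_j\partial_i\partial_jf$. The two sums have total expectation
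$$\sum_iE\Big[\frac{\zeta_i\partial_if-\frac12V_i\partial_i^2f}{n_i}\Big]+\frac12\sum_{i,j}E\Big[\frac{e_j(V_i\partial_i^2\partial_jf-\zeta_i\partial_i\partial_jf)}{n_i}\Big].$$
Moreover, $|1/n_i-1/\tau|\le\lambda_i/\tau^2$. Every term other than $\mathcal Af/\tau$ is thus bounded by $A\tau^{-3/2}$ times a fixed polynomial in $|\mu|$, $|\zeta|$ and $\sqrt\tau|e|$. The Cauchy–Schwarz inequality completes the proof. ■

### Sample Sizes of Efficient Policies

**Claim 3** *For efficient policies, $Y_t=(\ln t)/\tau$ converges to $I(\mu)$ in $L^p$ for every finite $p$.*

**Proof.** Fix $\gamma\in(0,1)$ and a nonempty open set $U$ with compact closure in $G$. By (E1), for large $t$ there is an $a\in U$ with $E_a[t-\tau]\le t^{\gamma/2}/2$. Write $\alpha$ for the natural parameter of a point $a$, and define
$$\kappa(\mu)=\gamma+\sup_{a\in U}\big[K(\mu,a)+\tfrac\gamma2|\theta-\alpha|^2\big],\qquad n=\Big\lfloor\frac{(1-\gamma)\ln t}{\kappa(\mu)}\Big\rfloor.$$
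For large $t$, uniformly in $\mu$, we have $n\le t/2$. Hence $P_a(\tau\le n)\le t^{-1+\gamma/2}$.

Let $L$ be the likelihood ratio of $\mu$ to $a$ for $n$ samples. Since $\psi_i''\le1$,
$$\ln E_aL^{1+\gamma}=n\sum_i\big[\psi_i(\theta_i+\gamma(\theta_i-\alpha_i))-(1+\gamma)\psi_i(\theta_i)+\gamma\psi_i(\alpha_i)\big]\le n\gamma\kappa.$$
Hölder's inequality now gives, uniformly in $\mu$,
$$P_\mu\Big(Y_t>\frac{\kappa}{1-\gamma}\Big)\le P_\mu(\tau\le n)\le\big(e^{n\kappa}t^{-1+\gamma/2}\big)^{\gamma/(1+\gamma)}\le t^{-\gamma^2/4}.$$
Because $Y_t\le\ln t$ and $\kappa\le C(1+|\theta|^2)$, the variables $Y_t$ are bounded in every $L^p$. It remains to prove convergence in probability.

For fixed $\mu$, we can make $\kappa/(1-\gamma)$ arbitrarily close to $I(\mu)$ by the choice of $U$ and $\gamma$. Thus $P_\mu(Y_t>I(\mu)+\epsilon)\to0$ for every $\epsilon>0$. This settles $\mu\in G$. For $\mu\in B$, it gives $E_\mu(1/I-\tau/\ln t)_+\to0$. Together with (E2), this implies $E_\mu|\tau/\ln t-1/I|\to0$ for almost every such $\mu$. ■

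### Supermodularity and Signs

**Claim 4** *Let $\Psi$ be continuous on $M$, with $|\Psi|\le C(1+|\theta|^2)$. Suppose that $\Psi$ satisfies (14) in its first two coordinates for all values of the others, strictly in at least one instance. If $p(\mu_1)$ and $q(\mu_2)$ are upward and square integrable, then $E[\Psi pq]>0$.*

**Proof.** For a continuous nondecreasing $h$ with $hq$ integrable, Fubini's theorem gives
$$E[h(\mu_2)q(\mu_2)]=\int E[q;\ \mu_2>s]\,dh(s).$$
This is nonnegative, and positive unless $h$ is constant. The same holds for $p$.

Fix the other coordinates at $z$. Apply the formula to $h=\Psi(x',\cdot,z)-\Psi(x,\cdot,z)$ for $x<x'$. It shows that the continuous function $x\mapsto E[\Psi(x,\mu_2,z)q(\mu_2)]$ is nondecreasing, and nonconstant if (14) is strict somewhere for this $z$. Applying the formula for $p$ shows that the conditional expectation of $\Psi pq$ given $z$ is nonnegative, and positive for every such $z$. By continuity, these $z$ form a set of positive probability. ■
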